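# Hitting-Time Bounds on the Ultimate Tracking Error of Heterogeneous Linear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — This paper studies cooperative output regulation over fixed directed graphs when the exogenous signal obeys a linear model $A_0$, with imaginary-axis spectrum, only up to a mismatch of size $\kappa$. The agents come from a finite family of stabilizable linear models that satisfy the transmission zero condition. They may be nonminimum phase, and they exchange no controller states.

First, for diagonalizable $A_0$, we construct graph-independent internal model gains under which agent $i$ has ultimate error $O(\kappa h_i)$. Here $h_i$ is the mean time that a random walk from $i$ needs to reach the leader. Second, with a local disturbance filter added, we reduce this error to a weighted hitting time plus $\epsilon\kappa h_i+O(\kappa\sqrt{h_i})$, for any $\epsilon>0$. Each weight is the value of a local semidefinite program. If the leader can excite every mode in every output and the mismatch is bounded mode by mode, then no graph-independent linear time-invariant design beats this weighted hitting time for single-output agents. For $p$ outputs, none beats it by more than a factor $p$. Third, for Jordan blocks of size at most $m$, tuning one scalar to $\bar h=\max_ih_i$ gives the error $O(\kappa\bar h^{m-1}h_i)$. Under the same excitation condition, this order is optimal for linear time-invariant laws on chains of nonminimum phase agents.

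***Keywords*** — Heterogeneous multiagent systems; cooperative output regulation; internal model; ultimate bound; hitting time

## 1 Introduction

In cooperative output regulation, agents of different dynamics and dimensions must follow a leader and reject disturbances using information from their neighbors. Distributed solutions fall into two groups:

- Feedforward designs use the regulator equations [2], [3]. The low-gain design in [3] needs no exchange of controller states when the exogenous signal does not grow exponentially.
- Internal model designs reduce the problem to a structured stabilization problem. This is handled by agent-wise small-gain conditions in [1], [4], [5] and by structured Lyapunov inequalities in [6], [7].

Most of this literature takes the exosystem to be known exactly. Sarsilmaz and Yucelen [1] require only $\|\dot\omega-A_0\omega\|\le\kappa$. Their Theorems 1 and 2 show that gains satisfying a local small-gain condition give ultimately bounded errors, and their Theorems 3–5 treat output feedback. The bound is proportional to $\sqrt N\kappa$, where $N$ is the number of agents. It also contains the overshoot and decay rate of the whole network, which the local condition does not control. Indeed, the true error can be exponential in $N$ under the hypotheses of [1] (see Example 1). We ask how small the error can be made.

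### 1.1 Contributions

We keep the problem of [1], with the spectrum of $A_0$ restricted to the imaginary axis; Remark 3 explains this restriction. The agents come from a finite family of models, and our constants do not depend on $N$ or on the graph.

- For diagonalizable $A_0$, Theorem 1 gives each agent its own bound, of order $\kappa h_i$. Theorem 2 shows that the required gains always exist for the state feedback law of [1] and can be found without the graph.
- Corollary 1 and Theorem 4 identify the best leading term among graph-independent linear time-invariant designs, on every graph and at every agent. The result is exact for one output and within a factor $p$ for $p$ outputs. The lower bound needs excitation conditions on the leader. The upper bound uses a local filter when the disturbance model is inexact.
- For Jordan blocks of size at most $m$, Theorem 3 gives the order $\kappa\bar h^{m-1}h_i$. Under the excitation assumption, Theorem 5 matches it on chains of nonminimum phase agents, even against linear time-invariant laws designed for the particular network.

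The upper bounds also apply to output feedback with local measurement and, for agents with Hurwitz dynamics, to purely relative output feedback. The disturbance filter needs the state.

Several ingredients have precedents. Low-gain internal models go back to [8]. Our local condition is a passivity shortage below $1/2$, as used for synchronization in [9], and it implies the graph-free stability test in [1, Remark 5]. Obstructions to graph-independent stability appear in [10], [11], error amplification in strings in [12], and random walk formulas for noisy first-order networks in [13]. The matrix $\mathcal M_i$ below is of the kind that describes the tracking limits of a single plant [14], [15]. The inequality that it enters is a boundary Pick condition [16]. Lemma 2 adapts the maximum-norm analysis of difference schemes [17], [18] to noncommuting products, and Theorem 2 uses semidefinite duality in the manner of [19]. To our knowledge, the matching upper and lower bounds for heterogeneous networks are new.

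### 1.2 Organization

Sections 2 and 3 give the preliminaries and the problem. Section 4 proves solvability and the upper bounds, and Section 5 proves the lower bounds. Two examples and the conclusion follow in Sections 6 and 7.

## 2 Mathematical Preliminaries

We write $\jmath$ for the imaginary unit, $\|\cdot\|$ for the Euclidean or spectral norm, and $\hat f$ for a Laplace transform. We set $\langle f,\eta\rangle\triangleq\int_0^\infty\eta^*f\,dt$. A proper rational matrix is *stable* if it has no pole in $\operatorname{Re}s\ge0$.

If a matrix function $G$ on the imaginary axis is the Fourier transform of a finite measure, then $\|G\|_1$ denotes the total variation of that measure. For stable strictly proper $G$, this is the $L_1$ norm of the impulse response. The norm is submultiplicative, is unchanged by delays and frequency shifts, and bounds both the $H_\infty$ norm and the peak-to-peak gain. We use the Carlson–Beurling inequality [18]: if $G$ and its derivative $G'$ along the axis are square integrable, then
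$$\|G\|_1\le c\,\|G\|_{L_2}^{1/2}\|G'\|_{L_2}^{1/2},\tag{1}$$
where $c$ depends only on the size of $G$.

The followers are the nodes $1,\dots,N$ and the leader is node $0$. The weight $a_{ij}\ge0$ is positive when $i$ receives information from $j$, and $a_{ii}=0$. When the leader has a directed path to every follower, put
$$P_{ij}\triangleq a_{ij}\Big/\sum_{l=0}^Na_{il},\qquad P\triangleq[P_{ij}]_{i,j=1}^N,\qquad\mathcal P\triangleq P\otimes I_p .$$
The matrix $P$ is $\mathcal{FA}$ in [1], and $\rho(P)<1$ by [1, Lemma 2]. Define
$$[h_{ij}]\triangleq(I-P)^{-1},\qquad h_i\triangleq\sum_jh_{ij},\qquad\bar h\triangleq\max_ih_i .$$
Let $i_0=i,i_1,\dots$ be the random walk with transition probabilities $P_{ij}$, stopped at the time $\ell$ when it reaches $0$. Then $h_{ij}$ is the mean number of visits to $j$, and $h_i=\mathbb E\ell\ge1$ is the *hitting time*.

For a real square matrix $A_0$ with set of eigenvalues $\Lambda$, write the minimal polynomial as $\mathfrak m(s)=\prod_{\lambda\in\Lambda}(s-\lambda)^{m_\lambda}$. Put $m\triangleq\max_\lambda m_\lambda$ and $\mathfrak m_0(s)\triangleq\prod_\lambda(s-\lambda)$. A *$p$-copy internal model* $(G_1,G_2)$ is a direct sum of $p$ controllable single-input pairs with characteristic polynomial $\mathfrak m$ [20]. By controllability, every real strictly proper $\mathcal K(s)$ with $p$ columns and with $\mathfrak m\mathcal K$ polynomial equals $K_2(sI-G_1)^{-1}G_2$ for some real $K_2$.

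## 3 Problem Formulation

Agent $i$ is described by
$$\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad y_i=C_ix_i+D_iu_i,\qquad e_i=y_i-R\omega,\tag{2}$$
where $x_i\in\mathbb R^{n_i}$, $y_i\in\mathbb R^p$, and $y_0=R\omega$ is the output of the leader. The models $(A_i,B_i,C_i,D_i,E_i)$ belong to a fixed finite family, while $N$ is arbitrary. The network supplies agent $i$ only with
$$e_{\mathrm vi}\triangleq\sum_{j=0}^NP_{ij}(y_i-y_j)=e_i-\sum_{j=1}^NP_{ij}e_j .$$
We use the three control laws of [1], with a $p$-copy internal model $(G_1,G_2)$ of $A_0$.

**1) Dynamic State Feedback.**
$$u_i=K_{1i}x_i+K_{2i}z_i,\qquad\dot z_i=G_1z_i+G_2e_{\mathrm vi}.\tag{3}$$

**2) Dynamic Output Feedback with Local Measurement.** The agent measures $C_{\mathrm mi}x_i+D_{\mathrm mi}u_i$, with $(A_i,C_{\mathrm mi})$ detectable. In (3), $x_i$ is replaced by a Luenberger estimate whose error matrix $A_i-H_iC_{\mathrm mi}$ is Hurwitz.

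**3) Dynamic Output Feedback.** There is no local measurement. We treat only Hurwitz $A_i$, for which the previous law applies with $H_i=0$.

The lower bounds cover all finite-dimensional laws of the form
$$u_i=K_{1i}x_i+K_{2i}z_i,\qquad\dot z_i=M_{1i}z_i+M_{2i}e_{\mathrm vi}+M_{3i}x_i,\tag{4}$$
which include every law in [1]. The following assumptions hold throughout.

**Assumption 1.** The eigenvalues of $A_0$ lie on the imaginary axis.

**Assumption 2.** The signal $\omega$ is continuous and piecewise continuously differentiable, and the mismatch $w\triangleq\dot\omega-A_0\omega$ satisfies $\|w(t)\|\le\kappa$, where $\kappa>0$.

**Assumption 3.** The leader has a directed path to every follower.

**Assumption 4.** Each pair $(A_i,B_i)$ is stabilizable.

**Assumption 5.** No $\lambda\in\Lambda$ is a zero of an agent. Here a *zero* is a point $s$ at which
$$\operatorname{rank}\begin{bmatrix}A_i-sI&B_i\\C_i&D_i\end{bmatrix}<n_i+p .$$

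When $m=1$, write $(sI-A_0)^{-1}=\sum_\lambda\Pi_\lambda/(s-\lambda)$. We then also record the mismatch of the leader in each mode:
$$\|R\Pi_\lambda w(t)\|\le\kappa_\lambda,\qquad0\le\kappa_\lambda=\kappa_{\bar\lambda}\le\|R\Pi_\lambda\|\kappa .\tag{5}$$
The default choice $\kappa_\lambda=\|R\Pi_\lambda\|\kappa$ adds nothing to Assumption 2. Signals that satisfy these bounds are called *admissible*.

**Definition 1** (after [1]). A control law *solves the problem* if:

a) the closed-loop system matrix is Hurwitz;

b) $b_i\triangleq\sup\,\limsup_{t\to\infty}\|e_i(t)\|$ is finite for all $i$, the supremum being over admissible signals and initial conditions;

c) for every admissible signal with $w(t)\to0$, all $e_i(t)\to0$.

A *graph-independent design* assigns a law (4) to each model so that the problem is solved for every $N$, every choice of models, and every graph satisfying Assumption 3.

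The letter $c$ denotes constants that may change from line to line. They may depend on $A_0$, $R$, the models and their controllers, but not on $N$, the graph or $\omega$. Agents with the same model use the same controller.

## 4 Solvability of the Problem and Upper Bounds

We first bound the error under a local condition and then construct gains that satisfy it. Two lemmas serve the whole section.

In suitable coordinates, each of the laws 1)–3) consists of the $z_i$-equation in (3) together with
$$u_i=K_{1i}x_i+K_{2i}z_i+K_{3i}\tilde x_i,\qquad\dot{\tilde x}_i=\tilde A_i\tilde x_i+\tilde B_iE_i\omega,\tag{6}$$
where $\tilde A_i$ is Hurwitz. For law 1), $\tilde x_i$ is absent. For laws 2) and 3), it is the estimation error. Define $A_{Ki}\triangleq A_i+B_iK_{1i}$, $C_{Ki}\triangleq C_i+D_iK_{1i}$, and
$$\begin{aligned}W_i&\triangleq C_{Ki}(sI-A_{Ki})^{-1}B_i+D_i,\\ \Psi_i&\triangleq\big[C_{Ki}(sI-A_{Ki})^{-1}+W_iK_{3i}(sI-\tilde A_i)^{-1}\tilde B_i\big]E_i .\end{aligned}$$
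From zero initial states,
$$\hat e_i=W_iK_{2i}(sI-G_1)^{-1}G_2\,\hat e_{\mathrm vi}+(\Psi_i-R)\hat\omega .\tag{7}$$

**Definition 2.** A *delay vector* is a family $\tau_i=(\tau_{i\lambda})_{\lambda\in\Lambda}$ with $\tau_{i\lambda}=\tau_{i\bar\lambda}>0$. Let $\mathcal K_i$ be real and strictly proper, with $\mathfrak m_0\mathcal K_i$ polynomial. The pair $(K_{1i},\mathcal K_i)$ satisfies the *local condition with delay $\tau_i$* if $A_{Ki}$ is Hurwitz and
$$L_i\triangleq-W_i\mathcal K_i=\sum_\lambda\frac{I_p}{\tau_{i\lambda}(s-\lambda)}+\Delta_i,\qquad I+\Delta_i(\jmath\nu)+\Delta_i(\jmath\nu)^*\succ0\quad\forall\nu\in\mathbb R,\tag{8}$$
where $\Delta_i$ is stable and strictly proper.

Put $S_i\triangleq(I+L_i)^{-1}$ and $g_i\triangleq I-S_i$. Let $L$ and $g$ be the block-diagonal matrices formed from the $L_i$ and the $g_i$.

**Lemma 1.** Under the local condition:

a) $\mathfrak m_0^p\det(I+L_i)$ has no zero in $\operatorname{Re}s\ge0$. The matrix $g_i$ is stable and strictly proper, with $g_i(\lambda)=I$ and $g_i'(\lambda)=-\tau_{i\lambda}I$ for $\lambda\in\Lambda$.

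b) For some $\delta>0$, $\|g_i(\jmath\nu)\|\le\exp\big(-\delta\min\{1,\operatorname{dist}(\jmath\nu,\Lambda)^2\}\big)$.

c) $I-g\mathcal P$ is nonsingular in $\operatorname{Re}s\ge0$.

*Proof.* We have $\Delta_i(\infty)=0$. By compactness and the minimum principle for harmonic functions, $I+\Delta_i+\Delta_i^*\succeq\delta_1I$ in $\operatorname{Re}s\ge0$ for some $\delta_1>0$. Hence $I+L_i+L_i^*\succeq\delta_1I$ there, off $\Lambda$, and $I+L_i$ is nonsingular. As $s\to\lambda$, $(s-\lambda)(I+L_i)\to\tau_{i\lambda}^{-1}I$. This proves a).

On the imaginary axis, off $\Lambda$,
$$I-g_i^*g_i=S_i^*(I+L_i+L_i^*)S_i\succeq\delta_1S_i^*S_i .$$
Since $\|I+L_i\|\le c/\min\{1,\operatorname{dist}(s,\Lambda)\}$, b) follows.

Thus $\|g_i(s)\|\le1$ in $\operatorname{Re}s\ge0$. If $v=g(s)\mathcal Pv$, then the vector $|v|$ of block norms satisfies $|v|\le P^k|v|\to0$ entrywise. This proves c). ∎

The next lemma is the key estimate. It controls peak gains along paths of any length, although the factors need not commute and each may have peak gain above one.

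**Lemma 2.** Let the local condition hold. Let $g_\pi=g_{j_1}\cdots g_{j_k}$ be any product of $k\ge1$ factors, and put $T_\lambda\triangleq\sum_{l=1}^k\tau_{j_l\lambda}$. Then:

a) $\|g_\pi\|_1\le c$;

b) $\|g_\pi f\|_1\le c_fk^{-1/2}$ for each stable $f$ that vanishes on $\Lambda$, with $c_f$ independent of the product;

c) $\|(I-g_\pi)/(s-\lambda)\|_1\le T_\lambda+c\sqrt k$ for $\lambda\in\Lambda$.

*Proof.* Choose smooth cutoffs $\chi_\lambda$ on the axis, equal to one near $\lambda$. Let their supports have radius less than one and less than half the distance between any two points of $\Lambda$.

Fix $\lambda$, write $s=\lambda+\jmath\nu$, and put $\phi(\nu)\triangleq e^{\jmath\nu T_\lambda}g_\pi(s)$. This is the product of the factors $e^{\jmath\nu\tau_{j_l\lambda}}g_{j_l}(s)$. By Lemma 1, each factor equals $I$ at $\nu=0$ and has zero derivative there. On the support of $\chi_\lambda$, it has norm at most $e^{-\delta\nu^2}$ and derivative of norm at most $c|\nu|$. On that support the product rule therefore gives
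$$\|\phi\|\le e^{-\delta k\nu^2},\qquad\|\phi'\|\le ck|\nu|e^{-\delta k\nu^2},\qquad\|I-\phi\|\le\min\{2,ck\nu^2\}.\tag{9}$$

Take $f=I$ and $r=0$ for a), and $r=1$ for b), so that $\|f\|\le c|\nu|^r$ on the support. By (9),
$$\|\chi_\lambda\phi f\|_{L_2}\le ck^{-1/4-r/2},\qquad\|(\chi_\lambda\phi f)'\|_{L_2}\le ck^{1/4-r/2}.$$
Hence $\|\chi_\lambda g_\pi f\|_1\le ck^{-r/2}$ by (1). On the support of $\chi_\infty\triangleq1-\sum_\lambda\chi_\lambda$, we have $\|g_j\|\le\varrho$ for some $\varrho\in(0,1)$, and $\|g_j\|+\|g_j'\|\le c/(1+|s|)$. So $\chi_\infty g_\pi f$ and its derivative are bounded by $ck\varrho^{k-1}/(1+|s|)$. By (1), $\|\chi_\infty g_\pi f\|_1\le ck\varrho^{k-1}$. Summing the pieces proves a) and b).

For c), put $\varphi\triangleq\chi_\lambda(I-\phi)/(\jmath\nu)$ and write
$$\frac{I-g_\pi}{\jmath\nu}=\frac{1-e^{-\jmath\nu T_\lambda}}{\jmath\nu}I+e^{-\jmath\nu T_\lambda}\varphi+\frac{1-\chi_\lambda}{\jmath\nu}\big(e^{-\jmath\nu T_\lambda}I-g_\pi\big).$$
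The first term is the transform of $e^{\lambda t}I$ restricted to $[0,T_\lambda]$, so its norm is $T_\lambda$. The third has norm at most $c$, by a) and by (1) applied to $(1-\chi_\lambda)/\nu$. By (9),
$$\|\varphi\|\le c\min\{\sqrt k,|\nu|^{-1}\},\qquad\|\varphi'\|\le c\min\{k,\nu^{-2}\}.$$
Thus $\|\varphi\|_{L_2}\le ck^{1/4}$ and $\|\varphi'\|_{L_2}\le ck^{3/4}$, and (1) gives $\|\varphi\|_1\le c\sqrt k$. ∎

Let $\mathcal R\triangleq(I-g\mathcal P)^{-1}$, which is stable by Lemma 1. The $(i,j)$ block of $(g\mathcal P)^k$ is a sum of products $g_\pi$ with nonnegative weights that total $(P^k)_{ij}$. By Lemma 2a), the Neumann series of $\mathcal R$ converges in $\|\cdot\|_1$, and
$$\|\mathcal R_{ij}\|_1\le c\,h_{ij}.\tag{10}$$

### 4.1 Agent-Wise Ultimate Bound

**Theorem 1.** Let $m=1$. Let each agent use a law (6) with $K_{2i}(sI-G_1)^{-1}G_2=\mathcal K_i$, where $(K_{1i},\mathcal K_i)$ satisfies the local condition with delay $\tau_i$. Then the design is graph-independent, and for every admissible signal,
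$$\limsup_{t\to\infty}\|e_i(t)\|\le\sum_jh_{ij}\sum_\lambda\kappa_\lambda\tau_{j\lambda}+c\kappa\sqrt{h_i}+c\kappa_{\mathrm d}h_i,\tag{11}$$
where $\kappa_{\mathrm d}\triangleq\max_{j,\lambda}\sup_t\|\Psi_j(\lambda)\Pi_\lambda w(t)\|$. In particular, $b_i\le c\kappa h_i$.

*Proof.* We have $I+L(I-\mathcal P)=(I+L)(I-g\mathcal P)$. The closed-loop characteristic polynomial is therefore
$$\prod_i\Big[\det(sI-A_{Ki})\det(sI-\tilde A_i)\,\mathfrak m_0^p\det(I+L_i)\Big]\cdot\det(I-g\mathcal P),\tag{12}$$
which is Hurwitz by Lemma 1.

Insert $\hat\omega=(sI-A_0)^{-1}(\hat w+\omega(0))$ in (7). Up to exponentially decaying terms, $\hat e_i=F_i\hat w$, where
$$F_i\triangleq\sum_j\mathcal R_{ij}f_j,\qquad f_j\triangleq S_j(\Psi_j-R)(sI-A_0)^{-1}.$$
Here $f_j$ is stable and strictly proper because $S_j$ vanishes on $\Lambda$. This gives properties b) and c) of Definition 1.

In terms of the random walk from $i$, the Neumann series reads
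$$F_i=\mathbb E\sum_{l=0}^{\ell-1}g_{i_0}\cdots g_{i_{l-1}}f_{i_l},$$
where the empty product is $I$. Split
$$f_j=-\sum_\lambda\frac{I-g_j}{s-\lambda}R\Pi_\lambda+S_j\sum_\lambda\frac{\Psi_j(s)-\Psi_j(\lambda)}{s-\lambda}\Pi_\lambda+\sum_\lambda\frac{S_j}{s-\lambda}\Psi_j(\lambda)\Pi_\lambda .$$

Along the walk, the first part telescopes to
$$-\sum_\lambda\frac{I-g_{i_0}\cdots g_{i_{\ell-1}}}{s-\lambda}R\Pi_\lambda .$$
By Lemma 2c) and (5), it contributes at most $\sum_\lambda\kappa_\lambda\big(\sum_jh_{ij}\tau_{j\lambda}+c\,\mathbb E\sqrt\ell\big)$ to the error.

The second part is stable and vanishes on $\Lambda$. By Lemma 2b), it contributes at most $c\kappa\,\mathbb E\sum_{l<\ell}(l+1)^{-1/2}\le2c\kappa\,\mathbb E\sqrt\ell$.

By Lemma 2a), the third part contributes at most $c\kappa_{\mathrm d}\mathbb E\ell$. Since $\mathbb E\sqrt\ell\le\sqrt{h_i}$, (11) follows. ∎

**Remark 1.** The last term of (11) vanishes if the disturbance model is exact, in the sense that $E_j\Pi_\lambda w\equiv0$ for all $j$ and $\lambda$. When $x_i$ is measured, it can always be removed by the following *disturbance filter*. Set
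$$\tilde x_i=q_i+\tilde B_ix_i,\qquad\dot q_i=\tilde A_i\tilde x_i-\tilde B_i(A_ix_i+B_iu_i).$$
This realizes (6) within the class (4), for any $\tilde A_i,\tilde B_i,K_{3i}$, and does not change $L_i$. By Assumption 5, $W_i(\lambda)$ has full row rank. Lagrange interpolation with denominator $(s+1)^{|\Lambda|}$ gives a real, stable, strictly proper $K_{3i}(sI-\tilde A_i)^{-1}\tilde B_i$ whose value at each $\lambda$ is $-W_i(\lambda)^+C_{Ki}(\lambda I-A_{Ki})^{-1}$, where $+$ denotes the pseudoinverse. Then $\Psi_i(\lambda)=0$, whatever $E_i$ is.

### 4.2 Gain Synthesis

We now find delay vectors that an agent can achieve. Let $\mathcal Z_i$ be the space of functions $\eta:[0,\infty)\to\mathbb C^p$ for which some $\xi$ makes $(\xi,\eta)$ a smooth solution, tending to zero, of
$$-\dot\xi=A_i^{\mathrm T}\xi+C_i^{\mathrm T}\eta,\qquad0=B_i^{\mathrm T}\xi+D_i^{\mathrm T}\eta .\tag{13}$$
By Assumption 5, the pencil in (13) has a nonzero maximal minor. As a differential operator, this minor annihilates every solution. So $\mathcal Z_i$ is finite-dimensional and consists of sums of polynomials times $e^{-\zeta t}$, where each $\zeta$ is a zero with $\operatorname{Re}\zeta>0$.

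For $v=(v_\lambda)_{\lambda\in\Lambda}$ with $v_\lambda\in\mathbb C^p$, let $r_v(t)\triangleq\sum_\lambda e^{\lambda t}v_\lambda$. Using an orthonormal basis $\{\eta_k\}$ of $\mathcal Z_i$, define the Hermitian matrix $\mathcal M_i$ and the number $\theta_i$ by
$$v^*\mathcal M_iv\triangleq\sum_k|\langle r_v,\eta_k\rangle|^2=\max_{\eta\in\mathcal Z_i,\ \|\eta\|_{L_2}\le1}|\langle r_v,\eta\rangle|^2,$$
$$\theta_i\triangleq\inf\Big\{\sum_\lambda\kappa_\lambda\tau_\lambda:\ \tau\text{ is a delay vector and }\operatorname{diag}(\tau_\lambda I_p)\succeq\mathcal M_i\Big\}.\tag{14}$$
If the agent has no zero in the open right half-plane, then $\theta_i=0$.

**Theorem 2.** For every delay vector $\tau$ with $\operatorname{diag}(\tau_\lambda I_p)\succ\mathcal M_i$, some pair $(K_{1i},\mathcal K_i)$ satisfies the local condition with delay $\tau$. It is obtained from the linear matrix inequality (16) below.

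*Proof.* We drop the index $i$.

*Step 1: the compensator.* Choose real $\Omega=-\Omega^{\mathrm T}$ and $\Theta$ such that $(\Omega,\Theta)$ is unitarily equivalent to $(\operatorname{diag}(\lambda I_p),\operatorname{col}(\tau_\lambda^{-1/2}I_p))$. This is possible because $\tau_\lambda=\tau_{\bar\lambda}$. Then $\Theta^{\mathrm T}(sI-\Omega)^{-1}\Theta$ is the sum over $\lambda$ in (8). Also, each signal $\Theta^{\mathrm T}e^{\Omega t}a$ is an $r_v$ with $\sum_\lambda\tau_\lambda\|v_\lambda\|^2=\|a\|^2$. The hypothesis thus gives $\gamma\in(0,1)$ with
$$|\langle\Theta^{\mathrm T}e^{\Omega t}a,\eta\rangle|\le\gamma\|a\|\,\|\eta\|_{L_2}\qquad\forall a,\ \forall\eta\in\mathcal Z.\tag{15}$$
By Assumption 5, the equations $X\Omega=AX+BU$ and $CX+DU=\Theta^{\mathrm T}$ have a real solution: diagonalize $\Omega$, solve by columns, and take real parts. For any $K_1$, let
$$\mathcal K\triangleq-(U-K_1X)(sI-\Omega)^{-1}\Theta .$$
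The identity $B(U-K_1X)=(sI-A_K)X-X(sI-\Omega)$ gives the decomposition in (8), with $\Delta=-C_K(sI-A_K)^{-1}X\Theta$.

*Step 2: the state gain.* Suppose that $Y\succ0$ and $Z$ satisfy
$$\mathcal L(Y,Z)\triangleq\begin{bmatrix}AY+BZ+(AY+BZ)^{\mathrm T}&(CY+DZ)^{\mathrm T}+X\Theta\\CY+DZ+(X\Theta)^{\mathrm T}&-I_p\end{bmatrix}\prec0,\tag{16}$$
and let $K_1=ZY^{-1}$. The upper left block shows that $A_K$ is Hurwitz. For a vector $\eta\ne0$, let $\xi$ solve $A_K^{\mathrm T}\xi+C_K^{\mathrm T}\eta=-\jmath\nu\xi$. The Hermitian form of $\mathcal L$ at $(\xi,\eta)$ is $-\eta^*(I+\Delta(\jmath\nu)+\Delta(\jmath\nu)^*)\eta$. So (8) holds.

*Step 3: feasibility.* Suppose that (16) has no solution with $Y\succ0$. Separate the affine set of pairs $(\mathcal L(Y,Z),-Y)$ from the open cone of negative definite pairs. This gives $\Sigma=[\Sigma_{kl}]\succeq0$ and $T\succeq0$, not both zero, with $\operatorname{tr}(\Sigma\mathcal L)\ge\operatorname{tr}(TY)$ for all symmetric $Y$ and all $Z$. Hence
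$$\Sigma_{11}B+\Sigma_{12}D=0,\qquad T=\Sigma_{11}A+\Sigma_{12}C+(\Sigma_{11}A+\Sigma_{12}C)^{\mathrm T},\qquad2\operatorname{tr}(\Sigma_{21}X\Theta)\ge\operatorname{tr}\Sigma_{22}.$$
If $\Sigma_{11}=0$, these relations force $\Sigma=0$ and $T=0$. So we may write $\Sigma_{11}=\Xi\Xi^{\mathrm T}$ with $\Xi\neq0$ of full column rank. Since $\Sigma\succeq0$, we have $\Sigma_{21}=\Upsilon\Xi^{\mathrm T}$ and $\Sigma_{22}\succeq\Upsilon\Upsilon^{\mathrm T}$ for some $\Upsilon$.

Let $M=A^{\mathrm T}\Xi+C^{\mathrm T}\Upsilon$, so that $T=M\Xi^{\mathrm T}+\Xi M^{\mathrm T}$. If $\Xi^{\mathrm T}a=0$, then $a^{\mathrm T}Ta=0$, so $Ta=0$ and $M^{\mathrm T}a=0$. Thus, for some $J$,
$$A^{\mathrm T}\Xi+C^{\mathrm T}\Upsilon=\Xi J,\qquad B^{\mathrm T}\Xi+D^{\mathrm T}\Upsilon=0,\qquad J+J^{\mathrm T}\succeq0.\tag{17}$$
The matrix $V=\Xi^{\mathrm T}X$ satisfies $J^{\mathrm T}V-V\Omega=\Upsilon^{\mathrm T}\Theta^{\mathrm T}$. As $\Omega$ is skew-symmetric,
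$$\operatorname{tr}\Upsilon^{\mathrm T}\Upsilon\le2\operatorname{tr}(\Upsilon V\Theta)=\operatorname{tr}\big((J+J^{\mathrm T})VV^{\mathrm T}\big).\tag{18}$$

An eigenvector of $J$ with an imaginary-axis eigenvalue lies in the kernel of $J+J^{\mathrm T}$, so it is also an eigenvector of $J^{\mathrm T}$. After an orthogonal change of basis, we therefore have $J=\operatorname{diag}(J_0,J_+)$, with $J_0$ skew-symmetric and $-J_+$ Hurwitz. Either block may be absent. Partition $\Xi$, $\Upsilon$ and $V$ accordingly. Then
$$V_+=\int_0^\infty e^{-J_+^{\mathrm T}t}\Upsilon_+^{\mathrm T}\Theta^{\mathrm T}e^{\Omega t}dt .$$
Let $O\triangleq\int_0^\infty e^{-J_+^{\mathrm T}t}\Upsilon_+^{\mathrm T}\Upsilon_+e^{-J_+t}dt$, so that $J_+^{\mathrm T}O+OJ_+=\Upsilon_+^{\mathrm T}\Upsilon_+$. By (17), each function $\Upsilon_+e^{-J_+t}a$ belongs to $\mathcal Z$. Hence (15) gives $V_+V_+^{\mathrm T}\preceq\gamma^2O$, and (18) yields
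$$\operatorname{tr}\Upsilon^{\mathrm T}\Upsilon\le\gamma^2\operatorname{tr}\big((J_++J_+^{\mathrm T})O\big)=\gamma^2\operatorname{tr}\Upsilon_+^{\mathrm T}\Upsilon_+ .$$
So $\Upsilon=0$. Now (17) reads $A^{\mathrm T}\Xi=\Xi J$ and $B^{\mathrm T}\Xi=0$, where the eigenvalues of $J$ lie in $\operatorname{Re}s\ge0$. This contradicts Assumption 4. ∎

**Corollary 1.** Let $m=1$ and $\epsilon>0$. There is a graph-independent design, consisting of (3) and the filter of Remark 1, such that on every network
$$b_i\le\sum_jh_{ij}\theta_j+\epsilon\kappa h_i+c_\epsilon\kappa\sqrt{h_i}.\tag{19}$$
Without the filter, each of the laws 1)–3) achieves $b_i\le c\kappa h_i$, and achieves (19) for signals with an exact disturbance model.

*Proof.* Choose $\tau_j$ strictly feasible in (14), with cost at most $\theta_j+\epsilon\kappa$. Apply Theorem 2, Theorem 1 and Remark 1. ∎

### 4.3 Exosystems with Polynomially Growing Modes

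Now let $m$ be arbitrary. Fix pairs $(K_{1i},\mathcal K_i)$ from Theorem 2. For $0<\epsilon\le1$, choose $K_{2i}$ such that
$$K_{2i}(sI-G_1)^{-1}G_2=\frac{\mathcal K_i}{\psi},\qquad\psi(s)\triangleq\prod_\lambda\Big(\frac{s-\lambda}{s-\lambda+\epsilon}\Big)^{m_\lambda-1}.\tag{20}$$
This is possible because $\mathcal K_i/\psi$ is real and strictly proper, and $\mathfrak m\mathcal K_i/\psi$ is polynomial.

**Theorem 3.** There are $c_0\in(0,1]$ and $c$, independent of $\epsilon$ and of the network, such that each of the laws 1)–3) with the gains (20) solves the problem whenever $\epsilon\le c_0/\bar h$, and $b_i\le c\kappa\epsilon^{1-m}h_i$. In particular, $\epsilon=c_0/\bar h$ gives
$$b_i\le c\,\kappa\,\bar h^{\,m-1}h_i .$$

*Proof.* For $\psi_\lambda\triangleq(s-\lambda)/(s-\lambda+\epsilon)$, we have $\|\psi_\lambda\|_1\le2$ and $\|\psi_\lambda/(s-\lambda)\|_1=1/\epsilon$. Define
$$\mathcal D_j\triangleq(1-\psi)S_j,\qquad\tilde f_j\triangleq\psi S_j(\Psi_j-R)(sI-A_0)^{-1}.$$
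The matrix $S_j/(s-\lambda)$ is stable and independent of $\epsilon$, and $(1-\psi_\lambda)S_j=\epsilon\psi_\lambda S_j/(s-\lambda)$. Telescoping $1-\psi$ over its factors gives $\|\mathcal D_j\|_1\le c\epsilon$. For $1\le l\le m_\lambda$,
$$\Big\|\frac{\psi S_j}{(s-\lambda)^l}\Big\|_1\le\Big\|\frac{S_j}{s-\lambda}\Big\|_1\Big\|\frac{\psi}{(s-\lambda)^{l-1}}\Big\|_1\le c\epsilon^{1-l}.$$
By partial fractions of $(sI-A_0)^{-1}$, each $\tilde f_j$ is stable and strictly proper, with $\|\tilde f_j\|_1\le c\epsilon^{1-m}$.

Let $\mathcal D=\operatorname{diag}(\mathcal D_j)$. By (10), $\sum_j\|\mathcal R_{ij}\mathcal D_j\|_1\le c_1\epsilon h_i$ for a constant $c_1$. This is at most $1/2$ if $c_0=\min\{1,1/(2c_1)\}$. Hence $I-\mathcal{RD}$ is nonsingular in $\operatorname{Re}s\ge0$. Moreover,
$$I+\psi^{-1}L(I-\mathcal P)=\psi^{-1}(I+L)(I-g\mathcal P)(I-\mathcal{RD}).\tag{21}$$
So the characteristic polynomial is (12) multiplied by $\prod_\lambda(s-\lambda+\epsilon)^{Np(m_\lambda-1)}\det(I-\mathcal{RD})$, and it is Hurwitz.

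By (7) and (21), the transfer matrices $F_i$ from $w$ to $e_i$ are stable and strictly proper, and
$$F_i=\sum_j\mathcal R_{ij}(\mathcal D_jF_j+\tilde f_j).$$
The problem is therefore solved, as in Theorem 1. Taking the maximum over $i$ gives $\max_j\|F_j\|_1\le c\bar h\epsilon^{1-m}$. Substituting this back and using $\epsilon\bar h\le1$ gives $\|F_i\|_1\le ch_i\epsilon^{1-m}$. ∎

## 5 Lower Bounds

A lower bound needs a leader that can actually produce the modelled signals.

**Assumption 6.** For each $\lambda\in\Lambda$ there is a matrix $Q_\lambda$, with $Q_{\bar\lambda}=\bar Q_\lambda$, such that
$$(A_0-\lambda I)^{m_\lambda}Q_\lambda=0,\qquad R(sI-A_0)^{-1}Q_\lambda=\frac{I_p}{(s-\lambda)^{m_\lambda}},\qquad E_i(sI-A_0)^{-1}Q_\lambda=0\quad\forall i .$$

This holds when the reference and the disturbances are generated by separate blocks of $A_0$, and each component of $y_0$ has its own observable generator with characteristic polynomial $\mathfrak m$.

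For a general law (4), set $E_i\omega=0$ and $e_{\mathrm vi}=y_i-r$. Let $(A_{\mathrm fi},B_{\mathrm fi},C_{\mathrm fi})$ be the resulting system from $r$ to $y_i$. In this section, $g_i$ denotes its strictly proper transfer matrix.

### 5.1 Graph-Independent Designs

**Theorem 4.** Under Assumption 6, a graph-independent design exists if and only if $m=1$. Suppose in addition that
$$\Big\|\sum_\lambda\kappa_\lambda e^{\lambda t}Q_\lambda\Big\|\le\kappa\qquad\forall t\ge0.\tag{22}$$
Then every graph-independent design satisfies, on every network and for every agent,
$$b_i\ge\frac1p\sum_jh_{ij}\theta_j .\tag{23}$$
This remains true if only signals with an exact disturbance model are admitted.

*Proof.* Existence for $m=1$ is Corollary 1. Conversely, take a graph-independent design. In Steps 1 and 2 we fix one model and drop its index.

*Step 1: $d\triangleq\det g$ is bounded by one.* Place the agent first in a chain. Then $A_{\mathrm f}$ is Hurwitz. Property c), applied to the real and imaginary parts of $\omega=e^{A_0t}Q_\lambda a$, gives
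$$g(s)=I+O\big((s-\lambda)^{m_\lambda}\big),\qquad\lambda\in\Lambda.\tag{24}$$
Next take a ring of $k\ge2$ copies, with $P_{i,i-1}=1$ for $i\geq2$ and $P_{1k}=1-P_{10}=\varrho\in(0,1)$. Its closed-loop matrix is $I\otimes A_{\mathrm f}+P\otimes B_{\mathrm f}C_{\mathrm f}$. Hence $A_{\mathrm f}+\beta B_{\mathrm f}C_{\mathrm f}$ is Hurwitz whenever $\beta^k=\varrho$. As $k$ and $\varrho$ vary, these $\beta$ are dense in the closed unit disc. By continuity, this matrix has no eigenvalue in $\operatorname{Re}s>0$ for any $|\beta|\le1$.

Thus $\det(I-\beta g(s))\ne0$ for $|\beta|\le1$ and $\operatorname{Re}s>0$. It follows that $|d|\le1$ in $\operatorname{Re}s\ge0$. Since $d(\lambda)=1$, the modulus of $d$ along the axis is maximal at $\lambda$. So $t_\lambda\triangleq-d'(\lambda)=-\operatorname{tr}g'(\lambda)$ is real.

*Step 2: $(t_\lambda)$ is feasible in (14).* Fix $v$. For $\alpha\ge0$, let $r_\alpha=e^{-\alpha t}r_v$ and $\hat\varepsilon_\alpha=(1-d)\hat r_\alpha$. For $\alpha>0$, the bound $|d|\le1$ gives $\|r_\alpha-\varepsilon_\alpha\|_{L_2}\le\|r_\alpha\|_{L_2}$. Therefore
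$$\|\varepsilon_\alpha\|_{L_2}^2\le2\operatorname{Re}\langle\varepsilon_\alpha,r_\alpha\rangle=2\operatorname{Re}\sum_{\lambda,\mu\in\Lambda}\frac{1-d(\mu+\alpha)}{\mu-\lambda+2\alpha}\,v_\mu^*v_\lambda .$$
Let $\alpha\to0$. The terms with $\lambda\neq\mu$ vanish in the limit, so Plancherel's theorem and Fatou's lemma give
$$\|\varepsilon_0\|_{L_2}^2\le\sum_\lambda t_\lambda\|v_\lambda\|^2.\tag{25}$$
Since $d(\infty)=0$, we have $\varepsilon_0\ne0$ for $v\ne0$. So every $t_\lambda$ is positive, and (24) forces $m=1$.

The signal $y=r_v-\varepsilon_0$ has transform $g\operatorname{adj}(g)\hat r_v$. It is therefore the output of the agent along a bounded trajectory with $x(0)=0$ and no disturbance. For a solution of (13), $\frac d{dt}(\xi^*x)=-\eta^*y$. Hence $\langle y,\eta\rangle=0$, that is, $\langle r_v,\eta\rangle=\langle\varepsilon_0,\eta\rangle$, for all $\eta\in\mathcal Z$. With (25), this gives $\mathcal M\preceq\operatorname{diag}(t_\lambda I_p)$. Also $t_\lambda=t_{\bar\lambda}$, because $d$ is real rational. Thus $\sum_\lambda\kappa_\lambda t_\lambda\ge\theta$.

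*Step 3: a resonant leader.* Take any network and a coordinate vector $a\in\mathbb R^p$. Let
$$w(t)=\sum_\lambda\kappa_\lambda e^{\lambda t}Q_\lambda a,\qquad\omega(t)=t\,w(t).$$
This real signal has mismatch $w$ and is admissible by (22). It also satisfies $E_j\omega\equiv0$ and $E_j\Pi_\lambda w\equiv0$. From zero initial states,
$$\hat e_i=-\sum_j\mathcal R_{ij}(I-g_j)\sum_\lambda\frac{\kappa_\lambda a}{(s-\lambda)^2}.$$
Here $\mathcal R=(I-g\mathcal P)^{-1}$ is stable because the network and the local closed loops are Hurwitz, and $\mathcal R_{ij}(\lambda)=h_{ij}I$. Hence
$$e_i(t)=\sum_\lambda\kappa_\lambda e^{\lambda t}\sum_jh_{ij}g_j'(\lambda)a+o(1).$$
A trigonometric polynomial returns arbitrarily close to its initial value at arbitrarily large times. So $b_i\ge-\sum_{\lambda,j}\kappa_\lambda h_{ij}a^{\mathrm T}g_j'(\lambda)a$. Averaging over the $p$ coordinate vectors and using Step 2 proves (23). ∎

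**Remark 2.** For $p=1$, the bounds (19) and (23) differ by $\epsilon\kappa h_i+O(\kappa\sqrt{h_i})$, with $\epsilon$ arbitrary. In this sense $\sum_jh_{ij}\theta_j$ is the exact leading term.

Condition (22) allows the modal bounds (5) to be attained together. It always holds after enlarging $\kappa$, which does not change $\theta_j$. In two basic cases it holds without restricting the signals of Assumption 2 at all:

- $A_0=0$, $R=[I_p\ \ 0]$ and $\kappa_0=\kappa$;
- $A_0$ is a nonzero $2\times2$ skew-symmetric matrix, $R=[1\ \ 0]$ and $\kappa_\lambda=\kappa/2$.

If (22) fails, scaling the test signal gives (23) multiplied by $\kappa/\sup_t\|\sum_\lambda\kappa_\lambda e^{\lambda t}Q_\lambda\|$.

**Remark 3.** Step 1 also explains two of our restrictions.

First, drop Assumption 1, keep Assumption 6, and let $\lambda\in\Lambda$ and a zero $\zeta$ both have positive real part. Suppose that one law works on all networks with $\bar h\le h$, where $h>1$. Take $P$ to be $\varrho$ times a cyclic permutation, with $\varrho\le1-1/h$. The argument of Step 1 gives $|d|\le(1-1/h)^{-p}$ in the right half-plane. We have $d(\lambda)=1$ and, as shown in the next proof, $d(\zeta)=0$. The Schwarz lemma then gives $(1-1/h)^p\le|\lambda-\zeta|/|\lambda+\bar\zeta|$, which fails for large $h$. So Theorem 3 cannot extend to exponentially growing modes for general agents.

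Second, without local measurement, the spectrum of $A_{\mathrm f}+B_{\mathrm f}C_{\mathrm f}$ contains that of $A$. Hence no graph-independent design of this type exists if $A$ has an eigenvalue in $\operatorname{Re}s>0$.

### 5.2 Designs That Use the Graph

**Theorem 5.** Let Assumption 6 hold, and admit all signals of Assumption 2. Consider the chain $0\to1\to\dots\to N$, in which each agent $l$ has a zero $\zeta_l$ with $\operatorname{Re}\zeta_l>0$. Choose $\lambda$ with $m_\lambda=m$. Then any laws (4) that solve the problem on this chain, even laws that differ between identical agents, satisfy
$$b_k\ge\frac{\kappa}{4\|Q_\lambda\|}\Bigg(\frac1{2p\ln(3\cdot2^m)}\sum_{l=1}^k\frac{\operatorname{Re}\zeta_l}{|\zeta_l-\lambda|^2}\Bigg)^m,\qquad k=1,\dots,N.$$
Since $h_N=\bar h=N$, the order $\kappa\bar h^m$ of Theorem 3 is optimal on these networks.

*Proof.* The closed loop is block triangular, so every $A_{\mathrm fl}$ is Hurwitz. Let $[\xi^{\mathrm T}\ \eta^{\mathrm T}]\neq0$ annihilate the pencil of agent $l$ at $\zeta_l$. Then $\eta\ne0$ by stabilizability. The transfer matrices from $r$ to $x_l$ and $u_l$ are analytic at $\zeta_l$, so (2) gives $\eta^{\mathrm T}g_l(\zeta_l)=0$. Thus $\det g_l(\zeta_l)=0$.

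Let $T=g_k\cdots g_1$. As in (24), $G=(I-T)/(s-\lambda)^m$ is stable. Put $\gamma=\|G\|_\infty$. Test with the real and imaginary parts of $w=\kappa e^{\jmath\nu t}Q_\lambda a/\|Q_\lambda\|$, where $\|a\|=1$ and $\omega(0)=0$. This gives
$$b_k\ge\frac{\kappa\gamma}{2\|Q_\lambda\|}.\tag{26}$$
Since $T(\zeta_l)$ is singular, $\gamma|\zeta_l-\lambda|^m\ge1$. So $\alpha\triangleq(2\gamma)^{-1/m}\le|\zeta_l-\lambda|$. Consider
$$\Phi(s)\triangleq\frac{\det T(s)}{\big(1+(s-\lambda)/\alpha\big)^{mp}}.$$
In $\operatorname{Re}s\ge0$, we have $\|I-T\|\le\frac12(|s-\lambda|/\alpha)^m$ and $|1+(s-\lambda)/\alpha|\ge\max\{1,|s-\lambda|/\alpha\}$. Hence $|\Phi|\le(3/2)^p$ there, and $|\Phi(\lambda+\alpha)|\ge2^{-p(m+1)}$. Dividing out the zeros $\zeta_l$ and using the maximum principle,
$$(3\cdot2^m)^{-2p}\le\prod_{l=1}^k\Big|\frac{\lambda+\alpha-\zeta_l}{\lambda+\alpha+\bar\zeta_l}\Big|^2=\prod_{l=1}^k\Big(1-\frac{4\alpha\operatorname{Re}\zeta_l}{|\lambda+\alpha+\bar\zeta_l|^2}\Big)\le\exp\Big(-\alpha\sum_{l=1}^k\frac{\operatorname{Re}\zeta_l}{|\zeta_l-\lambda|^2}\Big).$$
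The last step uses $|\lambda+\alpha+\bar\zeta_l|\le2|\zeta_l-\lambda|$. This bounds $\alpha$ from above. Substituting $\gamma=\alpha^{-m}/2$ in (26) completes the proof. ∎

## 6 Illustrative Examples

Both examples use the agents $\dot x_i=u_i$, $y_i=\zeta_ix_i-u_i$, each with one zero $\zeta_i>0$. The space $\mathcal Z_i$ is spanned by the unit vector $\sqrt{2\zeta_i}\,e^{-\zeta_it}$.

### 6.1 Example 1

Let $A_0=0$, $R=1$ and $(G_1,G_2)=(0,1)$, so that the leader has speed at most $\kappa$. Then $\theta_i=2\kappa/\zeta_i$. For $a>0$, the gains $K_{1i}=-a$ and $K_{2i}=-a/(\zeta_i\tau_i)$ give
$$\Delta_i=-\frac{a+\zeta_i}{\zeta_i\tau_i(s+a)} .$$
The local condition is $\tau_i>2/\zeta_i+2/a$. As $a\to\infty$, this approaches the threshold of Theorem 2.

Take $a=\zeta_i=1$ on a chain. With $\tau_i=2$, we get $g_i=(1-s)/(2s^2+s+1)$. The hypotheses of [1, Theorems 1 and 2] hold, because the local closed loops are Hurwitz and $\rho(P)=0$. However, $|g_i(\jmath/\sqrt2)|=\sqrt3$, so
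$$b_N\ge\sqrt2\,(3^{N/2}-1)\kappa .$$
With $\tau_i=5$, Theorem 1 gives $b_N\le5\kappa N+c\kappa\sqrt N$. The optimal leading term is $2\kappa N$. If the links between followers are made bidirectional, with all weights equal to one, then $h_i=i(2N-i)$. The optimal graph-independent leading term at the last agent then becomes $2\kappa N^2$.

### 6.2 Example 2

Let $m=1$ with several modes. The matrix $\mathcal M_i$ has rank one, and the constraint in (14) reads
$$\sum_\lambda\frac{2\zeta_i}{|\zeta_i-\lambda|^2\tau_\lambda}\le1 .$$
The Cauchy–Schwarz inequality gives
$$\theta_i=2\zeta_i\Big(\sum_\lambda\frac{\sqrt{\kappa_\lambda}}{|\zeta_i-\lambda|}\Big)^2 .$$
The cross terms show that modes tracked together cost more than the sum of their separate costs $2\zeta_i\kappa_\lambda/|\zeta_i-\lambda|^2$.

## 7 Conclusion

For exosystem models with imaginary-axis spectrum, we replaced the conditional, network-wide bound of [1] by agent-wise bounds that can always be achieved with state feedback. Under the excitation conditions of Section 5, the optimal leading term for graph-independent linear time-invariant control of single-output agents is $\sum_jh_{ij}\theta_j$. The graph enters only through $h_{ij}$, and the agents only through their right half-plane zeros. For Jordan blocks of size $m$, the optimal worst-case order for nonminimum phase agents is $\kappa\bar h^m$.

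We have not closed the factor $p$ for several outputs or found the leading constant for $m>1$. Purely relative output feedback for agents with imaginary-axis poles also remains open, as do uniform bounds under plant uncertainty.
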